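# Can the Folds Agree? The Price of Unanimous Learner Selection in Double Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested cross-validation lets each fold of a double/debiased machine-learning (DML) estimator choose its own nuisance learners, and the folds often choose differently. We ask whether they can be made to agree, and at what cost. For $n$ observations, $L$ folds and $M$ candidates compared by prediction loss or Riesz risk, we prove three results. (i) Without a random seed shared by the folds, every uniformly consistent rule is unanimous with probability at most $M^{-1/(L-1)}$ under some law. This covers the argmin and one-standard-error rules and is sharp up to a factor of eight. (ii) A shared Gumbel perturbation with a data-driven temperature gives unanimity with probability $1-\rho$ under every law. It satisfies a fast-rate oracle inequality with remainder
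$$\frac{\log M}{n\rho}+\frac{\log^2M}{nL\rho^2}.$$
(iii) No rule has a smaller remainder. Statements (ii) and (iii) each hold up to a factor of order $\log 2L$, so the rate is exact for fixed $L$. Reliable agreement is therefore incompatible with the usual remainder $(\log M)/n$, but it is compatible with efficient inference.

**Keywords:** Debiased Machine Learning; Riesz Risk; Nested Cross-Validation; Oracle Inequalities; Replicability. **JEL Classification:** C14, C21, C52.

## 1 Introduction

A DML estimator of a linear functional combines a fitted regression with a fitted Riesz representer (Chernozhukov et al., 2018; Chernozhukov, Newey and Singh, 2022). Çetin (2026) proposes to choose the first by held-out prediction loss and the second by held-out Riesz risk. The choice is nested: the learners used on a fold are selected without seeing that fold. The resulting selector satisfies an oracle inequality with remainder of order $(\log M)/n$.

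Nesting produces $L$ selections. Çetin reads them as a reproducible diagnostic of nuisance complexity, and adopts the one-standard-error rule of Breiman et al. (1984) to reduce switching between folds. Even so, the five folds of the 401(k) application choose four different pairs of learners. This raises a question that the oracle inequality does not address. Can a nested selector return the same architecture on every fold, and how much accuracy must it give up to do so?

Tolerances and tie-breaking conventions do not suffice. With five folds and ten candidates, every uniformly consistent rule without a shared seed switches with probability above $0.43$ under some law, however large the sample. A shared seed removes this obstruction, at a price. For fixed $L$, the smallest oracle remainder compatible with switching probability $\rho$ is of order $(\log M)^2/(n\rho^2)$.

The intuition for the price is as follows. In a hard problem an accurate selector must fit the noise, with in-sample optimism of order $(\log M)/n$. A nested selection has no optimism on its own fold. When the folds agree, the in-sample and held-out assessments coincide, so the event of disagreement must account for the whole difference. If the selected candidates have squared error $\Delta$, this event contributes about $\rho\sqrt{\Delta L/n}$. Equating the two quantities gives $\Delta\approx(\log M)^2/(nL\rho^2)$.

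The closest earlier work concerns *replicability*, the requirement that an algorithm with a fixed seed return the same output on two independent samples (Impagliazzo et al., 2022). This is our problem with $L=2$. Bun et al. (2023) give replicable learners for finite classes with sample size quadratic in $\log M$, and a nearly quadratic lower bound for agnostic classification. Hopkins et al. (2024) obtain quadratic dependence on the dimension and on $1/\rho$ for mean estimation. Chase, Moran and Yehudayoff (2023) and Dixon et al. (2023) use fixed-point arguments to limit replicability without a seed. The two terms of our remainder resemble the costs of observation-level and user-level differential privacy (McSherry and Talwar, 2007; Levy et al., 2021). Adrian, Soloff and Willett (2024) stabilize a *set* of selected models against deletion of one observation, and Williams and Schuler (2026) stabilize DML estimates against changes of seed.

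Relative to this work, our contribution has three parts. (i) We treat simultaneous agreement of $L$ selections made on overlapping samples, from two-fold to leave-one-out splitting, and determine the role of $L$. (ii) Our upper bound is a fast-rate oracle inequality with leading constant one. It adapts to the unknown error of the best candidate and has no superfluous logarithm in $n$, $M$ or $\rho$. (iii) Our lower bound holds even if the selector may lose an arbitrary constant factor against the best candidate.

Several tools are borrowed. Randomized rounding comes from Impagliazzo et al. (2022). Gumbel perturbation implements the exponential mechanism of McSherry and Talwar (2007), and sharing it is a known coupling (Daliri, Musco and Suresh, 2024). The lower bound adapts fingerprinting arguments (see Cai, Wang and Zhang, 2023) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

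Section 2 sets out the framework and Section 3 the algorithm. Section 4 gives the finite-sample theory, Section 5 treats inference, and Section 6 concludes. Proofs are in the Appendix.

## 2 General framework

### 2.1 Setup and notation

Let $W_1,\dots,W_n$ be i.i.d. with law $P$, and let $\|\cdot\|$ be the $L^2(P)$ norm. The target is $\theta_0=\mathbb E[m(W,g_0)]$, where $g_0(V)=\mathbb E[Y\mid V]$ and $m$ is linear in its second argument. The representer $\alpha_0$ satisfies $\mathbb E[m(W,h)]=\mathbb E[\alpha_0(V)h(V)]$ for all square-integrable $h$. The orthogonal score is
$$\psi(W;\theta,g,\alpha)=m(W,g)-\theta+\alpha(V)\{Y-g(V)\}.$$

We treat one nuisance $f_0\in\{g_0,\alpha_0\}$ at a time. Its loss $Z(W,f)$ is $\{Y-f(V)\}^2$ for the regression and $f(V)^2-2m(W,f)$ for the representer. In both cases the excess risk of $f$ is $\|f-f_0\|^2$.

Until Section 5.2, the library consists of $M\ge2$ fixed functions $f_1,\dots,f_M$, such as fits from an auxiliary sample. Fixed functions are special cases of learning algorithms, so our negative results also apply to libraries of algorithms. Write
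$$Z_j=Z(\cdot,f_j),\qquad \mathcal E_j=\|f_j-f_0\|^2,\qquad \mathcal E_*=\min_j\mathcal E_j .$$

**Assumption 1 (Boundedness and Bernstein condition).** For known constants $b,\nu$ and all $j,k$: (a) $|Z_j-Z_k|\le b$; (b) $\mathbb E(Z_j-Z_k)^2\le\nu(\mathcal E_j+\mathcal E_k)$.

For the Riesz loss this follows from Assumptions 1 and 4 of Çetin (2026). For prediction loss it holds when the outcome and the candidates are bounded.

### 2.2 Nested selectors and switching

Fix folds $I_1,\dots,I_L$ of size $n_0=n/L$, where $2\le L\le n$. Put $N=n-n_0$ and $\lambda=\log 2L$. Let $P_\ell$ and $P_{-\ell}$ be the empirical measures of $I_\ell$ and of its complement, and write $Qh=\int h\,dQ$.

**Definition 1 (Nested selector).** A *nested selector* is a list of indices $\hat\kappa_1,\dots,\hat\kappa_L$, where $\hat\kappa_\ell$ is a function of the observations outside $I_\ell$ and of a seed $\omega$ independent of the data. It is *seedless* if it does not use $\omega$. The folds are *unanimous* if all the $\hat\kappa_\ell$ are equal, and *switch* otherwise. The risk of the selector is $\bar{\mathcal E}=L^{-1}\sum_\ell\mathbb E[\mathcal E_{\hat\kappa_\ell}]$.

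Observations may carry independent auxiliary random numbers. Seedless selectors thus include rules that randomize separately in each fold.

On the event of unanimity, the nested DML estimator is an ordinary DML estimator with a single architecture. Unanimity also implies that the selection is reproducible.

**Proposition 1 (Unanimity implies reproducibility).** *Suppose the folds are unanimous with probability $u$. Run the selector on two independent samples with the same seed, and take the choice of a randomly drawn fold from each. The two choices coincide with probability at least $u^{L-1}$.*

*Proof.* See Appendix A.1. □

**Remark 1 (Pilot samples).** One can force agreement by selecting on a pilot sample on which the score is never evaluated. This departs from the nested design, discards observations from the final average, and carries no guarantee like Proposition 1.

## 3 The unanimous selection algorithm

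The algorithm adds the same random perturbation to the criterion of every fold. The perturbation must be large enough to mask sampling noise among the leading candidates. That noise depends on how far apart these candidates are, so the folds must first agree on a scale.

Rescale losses and risks so that $b=1$, and take $\nu\ge1$. Given a target switching probability $\rho\in(0,1)$ and a constant $C_0$, set
$$\Delta=C_0\lambda\left(\frac{\log M}{n\rho}+\frac{\log^2M}{nL\rho^2}\right).\tag{1}$$
For a probability measure $Q$, define
$$\gamma_Q(j)=QZ_j-\min_kQZ_k,\qquad a_Q(j)=\sqrt{\gamma_Q(j)+\Delta}-\sqrt\Delta,$$
$$D_Q(j,k)=\sqrt{Q(Z_j-Z_k)^2+\Delta},$$
$$\sigma(Q)=\max_{j,k}\Big[D_Q(j,k)-\sqrt\nu\,\{a_Q(j)+a_Q(k)\}\Big].\tag{2}$$
Thus $\sigma(Q)$ is a diameter of the library in which poorly performing candidates are discounted.

**Algorithm 1 (Unanimous nested selection).**

1. Draw one seed, consisting of $\tau\sim\mathrm{Unif}[0,1]$ and standard Gumbel variables $G_1,\dots,G_M$, all independent.
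2. For each fold $\ell$, round $\sigma(P_{-\ell})$ up to the nearest point $s_\ell$ of the grid $\{e^{\tau+i}:i\in\mathbb Z\}$. Set the temperature $T_\ell=s_\ell\sqrt\Delta/\log M$.
3. Return $\hat\kappa_\ell=\arg\min_j\{P_{-\ell}Z_j-T_\ell G_j\}$.

## 4 Finite-sample theory

In Theorems 1 and 3, "either loss" means prediction loss or the Riesz loss of the average treatment effect (ATE). The examples satisfy Assumption 1 with numerical constants, and the ATE examples have propensity scores in $[1/4,3/4]$.

### 4.1 Selection without a shared seed

**Theorem 1 (Limits of seedless rules).**

*(i) For either loss, there are a library of size $M$ and a family of laws with the following property. If a seedless selector satisfies $\bar{\mathcal E}\le\mathcal E_*+1/(2M^3)$ throughout the family, then under some law in the family*
$$\Pr(\text{unanimity})\le M^{-1/(L-1)}.$$

*(ii) Fix $M$ and $L$. There is a seedless selector such that, as $n\to\infty$, uniformly over libraries and laws satisfying Assumption 1(a),*
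$$\bar{\mathcal E}\le\mathcal E_*+o(1),\qquad\Pr(\text{unanimity})\ge\tfrac18M^{-1/(L-1)}-o(1).$$

*Proof.* See Appendix A.3. □

For large $n$, part (i) covers every seedless rule that chooses among candidates within a vanishing tolerance of the empirical minimum, whatever its notion of simplicity. With $L=5$ and $M=10$ the bound is $10^{-1/4}<0.563$.

### 4.2 Oracle inequality under unanimity

**Theorem 2 (Unanimous oracle inequality).** *Let Assumption 1(a) hold with $b=1$. There are constants $C_0$ and $C$, depending only on $\nu$, such that Algorithm 1 satisfies*
$$\Pr(\text{switch})\le\rho\qquad\text{under every law }P.$$
*If Assumption 1(b) also holds, then for every fold $\ell$,*
$$\mathbb E[\mathcal E_{\hat\kappa_\ell}]\le\mathcal E_*+C\big(\sqrt{\mathcal E_*\Delta}+\Delta\big).\tag{3}$$

*Proof.* See Appendix A.5. □

For $0<\eta\le1$, the right side of (3) is at most $(1+\eta)\mathcal E_*+C'\Delta/\eta$. The algorithm does not need to know $\mathcal E_*$, so the same rule serves an easy nuisance and a hard one.

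### 4.3 The price of unanimity

**Theorem 3 (Lower bound).** *Let $A\ge1$ and $\rho_0<1$. There are $c>0$ and $M_0$, depending only on $(A,\rho_0)$, such that the following holds for either loss, all $M\ge M_0$, all $\rho\le\rho_0$ and all $n,L$. There are a library of size $M$ and a family of laws such that every nested selector with $\Pr(\text{switch})\le\rho$ throughout the family satisfies*
$$\bar{\mathcal E}\ge A\,\mathcal E_*+c\min\left\{1,\ \frac{\log M}{n\rho}+\frac{\log^2M}{nL\lambda\rho^2}\right\}$$
*under some law in the family.*

*Proof.* See Appendix A.6. □

Call $r$ the *remainder* of a selection rule if it is the smallest number such that $\bar{\mathcal E}\le A\mathcal E_*+r$ for all libraries of size $M$ and all laws satisfying Assumption 1. Here $b$ and $\nu$ are fixed and at least as large as in the examples of Theorem 3.

**Corollary 1 (Fixed number of folds).** *Fix $L$, $A>1$ and $\rho_0<1$, and let $M\ge M_0$ and $\rho\le\rho_0$. Among rules whose switching probability never exceeds $\rho$, the optimal remainder is of exact order*
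$$\min\Big\{1,\ \frac{\log^2M}{n\rho^2}\Big\}.$$
*In particular:*

*(a) If $M\to\infty$ and $\log M=o(n)$, every rule with remainder $O((\log M)/n)$ has worst-case switching probability tending to one.*

*(b) A remainder $o(n^{-1/2})$ is attainable if and only if $(\log M)/\rho=o(n^{1/4})$.*

*Proof.* Combine Theorems 2 and 3, using a constant selector when $\Delta>1$. For (a), apply Theorem 3 with $\rho=\rho_0$, for each $\rho_0<1$. □

**Remark 2 (More folds).** Up to factors of $\log 2L$, adding folds lowers the price until $L$ reaches $(\log M)/\rho$, and then stops helping. By Theorem 3, even leave-one-out selection cannot combine a vanishing worst-case switching probability with a remainder $O((\log M)/n)=o(1)$.

## 5 Asymptotic linearity and efficiency

**Assumption 2 (Regularity of the score).** The law $P$ and the number of folds are fixed. The outcome and all fitted nuisances are uniformly bounded, and $\|m(\cdot,h)\|\le C_m\|h\|$ for all $h$.

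Let $\hat\theta$ be the cross-fitted DML estimator. We call it *efficient* if
$$\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi(W_i;\theta_0,g_0,\alpha_0)+o_p(1).\tag{4}$$

### 5.1 Libraries of fitted functions

**Corollary 2.** *Under Assumptions 1 and 2, select each nuisance by Algorithm 1 with target $\rho_n$. Suppose that $\mathcal E_*^g+\Delta^g$ and $\mathcal E_*^\alpha+\Delta^\alpha$ tend to zero and that their product is $o(1/n)$. Then $\hat\theta$ is efficient, and with probability at least $1-2\rho_n$ it uses the same pair on every fold.*

*Proof.* See Appendix A.7. □

Suppose both libraries have polynomial size and contain a member with $L^2$ error $o(n^{-1/4})$. Then any $\rho_n$ of larger order than $n^{-1/4}\log n$ is allowed.

### 5.2 Libraries of cross-validated learners

Now let each candidate be a learning algorithm, assessed by $K$-fold inner cross-validation outside $I_\ell$, with $K$ fixed and equal inner folds. Let $\widehat R_\ell(j)$ be the cross-validated loss of learner $j$, and let $\mathcal E_\ell(j)$ be the average squared $L^2$ error of its $K$ inner fits. Given a deterministic error budget $r_n\to0$, select
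$$\hat\kappa_\ell=\arg\min_j\Big\{\widehat R_\ell(j)-\frac{r_n}{\log M}\,G_j\Big\},\tag{5}$$
and use the average of the selected learner's inner fits on fold $\ell$.

**Theorem 4 (Unanimous selection of learners).** *Let Assumption 2 hold. For each nuisance, suppose that:*

- *every inner fit $f$ satisfies $|Z(\cdot,f)-Z(\cdot,f_0)|\le b$ and $\|Z(\cdot,f)-Z(\cdot,f_0)\|^2\le\nu\|f-f_0\|^2$;*
- *$\log^3M=o(nr_n)$ and $\max_\ell\min_j\mathcal E_\ell(j)=O_p(r_n)$.*

*If the two budgets satisfy $r_n^gr_n^\alpha=o(1/n)$, then $\hat\theta$ is efficient. If in addition, for each nuisance,*
$$\max_{j,\ell,\ell'}\frac{|\mathcal E_\ell(j)-\mathcal E_{\ell'}(j)|}{\mathcal E_\ell(j)+r_n}=o_p\Big(\frac1{\log M}\Big),\tag{6}$$
*then all folds select the same pair of learners with probability tending to one.*

*Proof.* See Appendix A.7. □

Condition (6) asks that each learner's risk vary little across training samples of equal size. It requires no separation between the risks of different learners.

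## 6 Conclusion

A nested selector that attains the usual oracle rate over a large library must switch under some laws, and seedless stability rules cannot prevent switching even at slower rates. With a shared seed and a fixed number of folds, agreement costs a factor $(\log M)/\rho^2$ in the remainder. This is small enough to preserve efficient inference. The resulting choice is reproducible given the seed, although different seeds may pick different members of a group of nearly equivalent learners.

For growing $L$, our bounds differ by a factor of order at most $\log^22L$, and we have not closed this gap. The constants are not optimized. Theorem 4 gives sufficient conditions only.

## A Proofs

### A.1 Proof of Proposition 1

We use the Loomis–Whitney inequality for product probability spaces, a special case of Finner (1992). It states that if there are $L$ independent coordinates and the event $B_\ell$ does not depend on the $\ell$th, then $\Pr(\bigcap_\ell B_\ell)^{L-1}\le\prod_\ell\Pr(B_\ell)$.

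Condition on the seed. Let $p_j$ be the probability that every fold selects $j$, and let $q_j=L^{-1}\sum_\ell\Pr(\hat\kappa_\ell=j)$. The folds are independent, so this inequality and the arithmetic–geometric mean inequality give
$$p_j^{L-1}\le\prod_\ell\Pr(\hat\kappa_\ell=j)\le q_j^L.\tag{7}$$
By Jensen's inequality,
$$\sum_jp_j\le\sum_jq_j\,q_j^{1/(L-1)}\le\Big(\sum_jq_j^2\Big)^{1/(L-1)}.$$
The two independent choices coincide with conditional probability $\sum_jq_j^2$. Raise the display to the power $L-1$, average over the seed, and apply Jensen's inequality again. □

### A.2 A family of examples

Fix $d\ge1$ and $q\in(0,1]$. Let $X=0$ with probability $1-q$, and otherwise let $X$ be uniform on $\{1,\dots,d\}$. Identify a vector $t\in[-\frac12,\frac12]^d$ with the function $x\mapsto t(x)$, where $t(0)=0$. Under $P_\mu$, the variable $S\in\{-1,1\}$ has conditional mean $\mu(X)$.

- *Regression.* The outcome is $S$, and the candidate indexed by $t$ is $f_t=t(X)$.
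- *ATE representer.* The treatment is $(1+S)/2$, the outcome is independent noise, and $f_t=2S/\{1+St(X)\}$.

In both cases $f_0=f_\mu$. In the second case, $|f_t-f_\mu|$ lies between $\frac89$ and $8$ times $|t(X)-\mu(X)|$. Hence, in both cases,
$$\frac{q}{2d}|t-\mu|^2\le\|f_t-f_0\|^2\le\frac{64q}{d}|t-\mu|^2,\tag{8}$$
where $|\cdot|$ is the Euclidean norm. Both losses are Lipschitz in $t(X)$ with a numerical constant. Together with (8), this gives Assumption 1 with numerical $b$ and $\nu$.

### A.3 Proof of Theorem 1

**Part (i).** In Appendix A.2 take $d=M$ and $q=1$. Let candidate $j$ be indexed by half the $j$th unit vector, and let $\mu=x/2$ with $x$ in the probability simplex. Direct calculation shows that
$$\mathcal E_j-\mathcal E_k=c_1(x_k-x_j)/M,$$
with $c_1=1/2$ for the regression and $c_1=32/9$ for the representer. Since $\max_kx_k\ge1/M$, every $j$ with $x_j=0$ has $\mathcal E_j-\mathcal E_*\ge1/(2M^2)$.

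Let $q_j(x)$ be as in Appendix A.1; it is continuous in $x$. The accuracy hypothesis gives $\sum_{j:x_j=0}q_j(x)\le1/M$. If $x$ is supported on a proper subset $F$ of the indices, then some $j\in F$ satisfies
$$q_j(x)\ge\frac{1-1/M}{M-1}=\frac1M .$$
The same conclusion is immediate when $F$ contains all indices.

The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed subsets $B_1,\dots,B_M$ of the simplex have a common point if, for every $F$, the face spanned by $F$ is covered by $\{B_j:j\in F\}$. Apply it to $B_j=\{x:q_j(x)\ge1/M\}$. At the common point every $q_j$ equals $1/M$. By (7),
$$\sum_jp_j\le M\cdot M^{-L/(L-1)}=M^{-1/(L-1)}.$$

**Part (ii).** Let $a=\lceil(2M)^{1/(L-1)}\rceil$, so that $a\le4M^{1/(L-1)}$. Attach an independent uniform label in $\mathbb Z/a\mathbb Z$ to each fold. Number the $a^{L-1}\ge2M$ label vectors whose sum is zero by $1,\dots,a^{L-1}$.

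The selector for fold $\ell$ completes the $L-1$ labels it sees to the unique zero-sum vector. If that vector has number $i$, it returns the first $j$ with $\gamma_{P_{-\ell}}(j)\le in^{-1/4}$.

By Hoeffding's inequality, with probability tending to one uniformly, every $\gamma_{P_{-\ell}}(j)$ is within $n^{-1/4}/3$ of $\gamma_P(j)$. This gives the risk bound.

With probability $1/a$ the labels sum to zero. All folds then use the same $i$, which is uniformly distributed. At most $M$ values of $i$ put $in^{-1/4}$ within $n^{-1/4}/3$ of some $\gamma_P(j)$. For every other value, on the Hoeffding event, all folds accept the same set of candidates. Unanimity therefore has probability at least $1/(2a)-o(1)$. □

### A.4 Two lemmas

**Lemma 1 (Shared Gumbel variables).** *Fix weights $w_j>0$ and numbers $\xi_{\ell j}$. Put $\pi_j=w_j/\sum_kw_k$ and $F_j=\max_\ell|\xi_{\ell j}|$. The probability that the indices $\arg\max_j\{G_j+\log w_j+\xi_{\ell j}\}$, $\ell=1,\dots,L$, are not all equal is at most $2\sum_j\pi_jF_je^{F_j}$.*

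*Proof.* Recall that $\arg\max_j\{G_j+\log w_j\}$ has law $\pi$. Candidate $j$ wins in every fold if it wins when its own weight is $w_je^{-F_j}$ and every other weight is $w_ke^{F_k}$. These events are disjoint, and the $j$th has probability at least $w_je^{-F_j}/\sum_kw_ke^{F_k}$. The probability that none occurs is at most
$$\frac{\sum_jw_j(e^{F_j}-e^{-F_j})}{\sum_kw_ke^{F_k}}\le2\sum_j\pi_jF_je^{F_j}.\qquad\square$$

For probability measures $Q,Q'$, define
$$u(Q,Q')=\max_{j,k}\max_{r\in\{1,2\}}\frac{|(Q'-Q)(Z_j-Z_k)^r|}{\sqrt\Delta\,D_Q(j,k)}.$$

**Lemma 2 (The scale).**

*(a) $\sigma(Q)\ge\sqrt\Delta$. If $k$ minimizes $QZ_k$, then for all $j$,*
$$D_Q(j,k)\le\sigma(Q)+\sqrt\nu\,a_Q(j)\le\sigma(Q)+\sqrt{\nu\gamma_Q(j)}.$$

*(b) With $u=u(Q,Q')$, we have $|D_{Q'}-D_Q|\le u\sqrt\Delta$ and $\sigma(Q')\le(1+5\nu u)\sigma(Q)$.*

*(c) Under Assumption 1(b), $\sigma(P)\le\sqrt{2\nu\mathcal E_*}+2\sqrt{\nu\Delta}$.*

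*Proof.* (a) This follows from (2), since $a_Q(k)=0$ at a minimizer.

(b) The first claim follows from $|D_{Q'}-D_Q|\le|D_{Q'}^2-D_Q^2|/D_Q$. Let $k$ minimize $QZ_k$. By (a),
$$\gamma_Q(j)-\gamma_{Q'}(j)\le(Q-Q')(Z_j-Z_k)\le u\sqrt\Delta\,\{\sigma(Q)+\sqrt\nu\,a_Q(j)\}.$$
Dividing by $\sqrt{\gamma_Q(j)+\Delta}$ gives
$$a_Q(j)-a_{Q'}(j)\le u\{\sigma(Q)+\sqrt{\nu\Delta}\}\le2u\sqrt\nu\,\sigma(Q).$$
Hence $\sigma(Q')\le\sigma(Q)+u\sqrt\Delta+4u\nu\sigma(Q)$, which proves the second claim.

(c) Since $\mathcal E_j=\mathcal E_*+\gamma_P(j)$ and $\nu\ge1$,
$$D_P(j,k)^2\le2\nu\mathcal E_*+\nu\{\gamma_P(j)+\Delta\}+\nu\{\gamma_P(k)+\Delta\}.$$
Take square roots term by term and substitute in (2). □

### A.5 Proof of Theorem 2

Constants $c,C$ depend only on $\nu$, and $C_0$ is taken large. Write $\sigma=\sigma(P)$, $\sigma_\ell=\sigma(P_{-\ell})$ and $\gamma_j=\gamma_P(j)$. Let $*$ denote a best candidate.

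**Step 1: Uniform deviations.** The variable $(Z_j-Z_k)^r$ is bounded by one and has variance at most $D_P(j,k)^2$. Let $Q$ be the empirical measure of $n'$ observations. Bernstein's inequality and a union bound give
$$\Pr\Big\{u(P,Q)>\sqrt{\frac{2x}{n'\Delta}}+\frac{x}{n'\Delta}\Big\}\le4M^2e^{-x}.$$
Put
$$U=\max_\ell u(P,P_{-\ell}),\qquad U'=\frac{\max_\ell u(P,P_\ell)}{L-1}.$$
Take a union bound over folds and integrate the tails. Using (1) and $\log(4M^2L)\le4\lambda\log M$, we obtain
$$\mathbb EU^2\le\frac{C\rho}{C_0},\qquad \mathbb EU'\le C\Big(\sqrt{\frac{\lambda\log M}{nL\Delta}}+\frac{\lambda\log M}{n\Delta}\Big)\le\frac{C\rho}{\sqrt{C_0}}.\tag{9}$$

**Step 2: The oracle inequality.** Let $j=\hat\kappa_\ell$. The selection rule and Lemma 2(a) give
$$\gamma_j\le T_\ell\big(\max_kG_k-G_*\big)+U\sqrt\Delta\,\big(\sigma+\sqrt{\nu\gamma_j}\big).$$
Therefore
$$\gamma_j\le2T_\ell\big(\max_kG_k-G_*\big)+2U\sigma\sqrt\Delta+\nu U^2\Delta.$$
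By Lemma 2(b), $T_\ell\le e(1+5\nu U)\sigma\sqrt\Delta/\log M$. The Gumbel variables are independent of the data, and $\mathbb E(\max_kG_k-G_*)=\log M$. Thus $\mathbb E\gamma_{\hat\kappa_\ell}\le C\sigma\sqrt\Delta$, and Lemma 2(c) gives (3).

**Step 3: The folds agree on the temperature.** By (9), the event $\mathcal G=\{U\le1/(20\nu)\}$ fails with probability at most $C\rho/C_0$. On $\mathcal G$, Lemma 2(b) gives $D_{P_{-\ell}}\ge D_P/2$. Since $P_{-\ell'}-P_{-\ell}=(P_\ell-P_{\ell'})/(L-1)$, it follows that
$$u(P_{-\ell},P)\le2U,\qquad u(P_{-\ell},P_{-\ell'})\le4U'.$$
A second use of Lemma 2(b) gives, on $\mathcal G$,
$$\sigma/2\le\sigma_\ell\le2\sigma,\qquad|\log\sigma_\ell-\log\sigma_{\ell'}|\le20\nu U'.$$
An interval of length $x$ contains a point of $\tau+\mathbb Z$ with probability at most $x$. Hence the probability that $\mathcal G$ holds and the $s_\ell$ differ is at most $C\rho/\sqrt{C_0}$.

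On $\mathcal G$, each $s_\ell$ lies in $[\max\{\sigma/2,\sqrt\Delta\},\,2e\sigma]$. Given $\tau$, this interval contains at most three grid points, and they do not depend on the data. By a union bound, it remains to show that the switching probability is at most $C\rho/\sqrt{C_0}$ when all folds use one *fixed* scale $s\ge\max\{\sigma/2,\sqrt\Delta\}$.

**Step 4: Notation for a fixed scale.** Put $\beta=\log M/(Ns\sqrt\Delta)$. By (1) and $N\ge n/2$,
$$\beta\lambda\le\frac{2\rho}{C_0},\qquad\frac{\beta\lambda\log M}{L}\le\frac{2\rho^2}{C_0},\qquad\beta^2\sigma^2n_0\lambda\le\frac{16\rho^2}{C_0},\qquad\beta^2\sigma^2n\le\frac{16\log M}{C_0}.\tag{10}$$
Define
$$\xi_{\ell j}=\beta\sum_{i\in I_\ell}\{Z_j(W_i)-Z_*(W_i)-\gamma_j\},$$
$$w_j=\exp\Big(-\beta N\gamma_j-\sum_\ell\xi_{\ell j}\Big),\qquad w_j^{(\ell)}=w_je^{\xi_{\ell j}}.$$
Fold $\ell$ maximizes $G_j+\log w_j^{(\ell)}$. The weights $w^{(\ell)}$ are independent of fold $\ell$, and $w_*=w_*^{(\ell)}=1$.

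Let $v_j=P(Z_j-Z_*)^2$. By Lemma 2(a), $v_j\le2\sigma^2+2\nu\gamma_j$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb Ee^{t\xi_{\ell j}}\le\exp(t^2\beta^2n_0v_j)\qquad\text{for }|t|\le1/(2\beta).\tag{11}$$
For large $C_0$, we have $\beta\le1/(8\nu)$ and $2\beta^2\sigma^2n\le\log M$. Hence
$$\max\{\mathbb Ew_j,\ \mathbb Ew_j^{(\ell)}\}\le\exp(-\beta N\gamma_j+\beta^2nv_j)\le Me^{-\beta N\gamma_j/2}.\tag{12}$$

**Step 5: Distant candidates can be discarded.** Put $h_j=\beta(\sqrt{n_0v_j\lambda}+\lambda)$, and call $j$ *distant* if $h_j>1/16$. For large $C_0$, (10) shows that $*$ is not distant and that a distant $j$ has $\beta^2n_0\lambda\gamma_j\ge c$. Using (10) again,
$$\beta N\gamma_j\ge\frac{c(L-1)}{\beta\lambda}\ge cC_0\max\Big\{\frac L\rho,\frac{\log M}{\rho^2}\Big\}.$$
Fold $\ell$ selects $j$ with probability at most $\mathbb Ew_j^{(\ell)}$. By (12) and a union bound, some fold selects a distant candidate with probability at most $C\rho/C_0$.

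Off this event, the selections are unchanged if distant candidates are deleted. We delete them from now on. Every remaining $j$ has $\beta^2n_0v_j\le1/256$.

**Step 6: Fluctuations at a randomly drawn candidate.** Let $\pi$ and $\pi^{(\ell)}$ be the normalized weights $w$ and $w^{(\ell)}$. Given the data, draw $J$ from $\pi$. By Jensen's inequality,
$$\pi_j=\frac{\pi_j^{(\ell)}e^{-\xi_{\ell j}}}{\sum_k\pi_k^{(\ell)}e^{-\xi_{\ell k}}}\le\sum_k\pi_j^{(\ell)}\pi_k^{(\ell)}e^{\xi_{\ell k}-\xi_{\ell j}}.$$
Put $t_j=\lambda/(4h_j)$. Then $2t_j\le1/(2\beta)$, and (11) gives $\mathbb Ee^{2t_j|\xi_{\ell j}|}\le2e^{\lambda/4}$.

Since $\pi^{(\ell)}$ is independent of fold $\ell$, Hölder's inequality with exponents $(2,4,4)$ and (11) yield
$$\mathbb Ee^{t_J|\xi_{\ell J}|}\le\max_{j,k}\mathbb E\big[e^{t_j|\xi_{\ell j}|}e^{\xi_{\ell k}}e^{-\xi_{\ell j}}\big]\le\sqrt2\,e^{\lambda/8}e^{1/32}\le2e^{\lambda/8}.$$
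Let $F_j=\max_\ell|\xi_{\ell j}|$ and $y=F_J/h_J$. Summing over folds gives $\mathbb Ee^{\lambda y/4}\le2Le^{\lambda/8}=e^{9\lambda/8}$. Since $\lambda\ge1$, Jensen's inequality gives $\mathbb Ee^{y/4}\le e^{9/8}$.

**Step 7: Conclusion.** By Lemma 1, the bound $h_J\le1/16$ and Cauchy–Schwarz, the switching probability is at most
$$2\,\mathbb E[h_J\,ye^{y/16}]\le C(\mathbb Eh_J^2)^{1/2}.$$
Since $\pi_j\le w_j$, (12) gives $\mathbb Ee^{\beta N\gamma_J/2}\le M^2$. Hence $\beta N\,\mathbb E\gamma_J\le4\log M$. By (10),
$$\mathbb Eh_J^2\le2\beta^2\lambda^2+4\beta^2n_0\lambda\sigma^2+\frac{16\nu\beta\lambda\log M}{L-1}\le\frac{C\rho^2}{C_0}.$$
Steps 3, 5 and 7 together bound the switching probability of Algorithm 1 by $C\rho/\sqrt{C_0}$. This is at most $\rho$ for large $C_0$. □

### A.6 Proof of Theorem 3

**Step 1: The library.** Let
$$R=\lceil144\sqrt A/(1-\rho_0)\rceil,\qquad M_0=R,\qquad d=\lfloor\log M/\log R\rfloor.$$
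Use the examples of Appendix A.2 with $\mu\in[-\delta,\delta]^d$, where $\delta\le1/2$ and $q$ are chosen below. Index the candidates by the centres $t_j$ of the $R^d$ equal subcubes, repeating centres to reach size $M$. By (8), $\mathcal E_*\le64q\delta^2/R^2$.

Suppose a selector has switching probability at most $\rho$ and satisfies
$$\bar{\mathcal E}\le A\mathcal E_*+q\delta^2/R^2\qquad\text{for all }\mu.\tag{13}$$
Then (8) gives
$$L^{-1}\sum_\ell\mathbb E_\mu|t_{\hat\kappa_\ell}-\mu|^2\le130A\,d\delta^2/R^2.\tag{14}$$
We show that (13) is impossible for two choices of $(q,\delta)$.

**Step 2: The unanimous choice must respond to $\mu$.** Fix the seed, and let $p_j(\mu)$ be the probability that every fold selects $j$. This is a polynomial in $\mu$, so $\phi_j=\min\{p_j,1/2\}$ is Lipschitz. Take the prior density
$$\varpi(\mu)=\prod_{x=1}^d\delta^{-1}\cos^2\frac{\pi\mu(x)}{2\delta}.$$
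It vanishes on the boundary of the cube, and $\int|\nabla\log\varpi|^2\varpi=d\pi^2/\delta^2$. The divergence of $(\mu-t_j)\phi_j\varpi$ integrates to zero, so
$$d\int\phi_j\varpi=\int\phi_j\langle t_j-\mu,\nabla\varpi\rangle+\int\mathbf 1\{p_j<\tfrac12\}\langle t_j-\mu,\nabla p_j\rangle\varpi.$$

Sum over $j$ and average over the seed. Since $\phi_j\ge p_j/2$, the left side becomes at least $d(1-\rho_0)/2$. Since $\phi_j\le\Pr_\mu(\hat\kappa_\ell=j\mid\omega)$ for every $\ell$, Cauchy–Schwarz and (14) bound the first term on the right by
$$\pi\sqrt{130A}\,d/R\le d(1-\rho_0)/4.$$
Therefore
$$\Gamma:=\mathbb E_\omega\int\sum_j\mathbf 1\{p_j<\tfrac12\}\,|\langle t_j-\mu,\nabla p_j\rangle|\,\varpi\ \ge\ \frac{d(1-\rho_0)}4.\tag{15}$$

**Step 3: The response is carried by switching.** Again fix the seed. The likelihood score of fold $\ell$ in direction $t_j-\mu$ is
$$H_{\ell j}=\sum_{i\in I_\ell}\frac{\{t_j(X_i)-\mu(X_i)\}S_i}{1+S_i\mu(X_i)}.$$
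Its summands are independent, centred, and bounded in absolute value by $4\delta\,\mathbf 1\{X_i\ne0\}$.

Because the selector is nested, $\mathbb E_\mu[\mathbf 1\{\hat\kappa_\ell=j\}H_{\ell j}]=0$. Hence
$$\langle t_j-\mu,\nabla p_j\rangle=\sum_\ell\mathbb E_\mu[\mathbf 1\{\text{all folds select }j\}H_{\ell j}]=-\sum_\ell\mathbb E_\mu[\mathbf 1\{\hat\kappa_\ell=j,\ \text{switch}\}H_{\ell j}].\tag{16}$$

**Step 4: The first term of the bound.** Let $N_1=\#\{i:X_i\ne0\}$, which is $\mathrm{Binomial}(n,q)$. Taking expectations over the prior, the seed and the data, (16) and Cauchy–Schwarz give
$$\Gamma\le4\delta\,\mathbb E[N_1\mathbf 1\{\text{switch}\}]\le4\delta\big(nq\rho+\sqrt{nq\rho}\big).$$
Take $\delta=1/2$ and $q=\min\{1,c_2d/(n\rho)\}$. Then $\Gamma\le2(c_2+\sqrt{c_2})d$, which contradicts (15) for small $c_2$. So (13) fails, and the remainder exceeds $q/(4R^2)$.

**Step 5: The second term.** Take $q=1$. For a fixed seed and $\mu$, put
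$$z_{\ell j}=\Pr_\mu(\hat\kappa_\ell=j,\ \text{switch}),\qquad z_j=\sum_\ell z_{\ell j}.$$
If $p_j>0$, then (7) gives
$$p_j^{L-1}\le\prod_\ell(p_j+z_{\ell j})\le p_j^Le^{z_j/p_j}.$$
Thus $z_j\ge p_j\log(1/p_j)$. In particular, $p_j\le2z_j$ whenever $p_j<1/2$.

Hoeffding's inequality gives $\Pr(|H_{\ell j}|>x)\le2\exp\{-x^2/(32\delta^2n_0)\}$. With $x_0=4\delta\sqrt{2n_0\lambda}$, integration gives $\mathbb E(|H_{\ell j}|-x_0)_+\le x_0/L$.

Now use (16) and the independence of $\hat\kappa_\ell$ and $H_{\ell j}$. When $p_j<1/2$,
$$|\langle t_j-\mu,\nabla p_j\rangle|\le\sum_\ell\Big\{x_0z_{\ell j}+(p_j+z_{\ell j})\frac{x_0}{L}\Big\}\le x_0(2z_j+p_j)\le4x_0z_j.$$
Since $\sum_jz_j=L\Pr_\mu(\text{switch}\mid\omega)$, we obtain
$$\Gamma\le4x_0L\rho=16\delta\rho\sqrt{2nL\lambda}.$$
Take $\delta=\min\{1/2,\ c_3d/(\rho\sqrt{nL\lambda})\}$. This contradicts (15) for small $c_3$. So (13) fails, and the remainder exceeds $\delta^2/R^2$.

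Finally, $d\ge\log M/(2\log R)$. Choosing whichever construction gives the larger bound proves the theorem. □

### A.7 Proofs of Corollary 2 and Theorem 4

**Step 1: The standard DML expansion.** Let $(\hat g,\hat\alpha)$ be the fits used on fold $\ell$. They are independent of that fold. The score at these fits differs from the oracle score by
$$m(W,\hat g-g_0)-\hat\alpha(\hat g-g_0)+(\hat\alpha-\alpha_0)(Y-g_0).$$
Given the fits, this has mean $-P[(\hat g-g_0)(\hat\alpha-\alpha_0)]$. By Assumption 2, its $L^2$ norm is at most $C(\|\hat g-g_0\|+\|\hat\alpha-\alpha_0\|)$. Chebyshev's inequality therefore gives (4) whenever both errors are $o_p(1)$ and their product is $o_p(n^{-1/2})$.

By (3), the squared errors of Algorithm 1 are $O_p(\mathcal E_*+\Delta)$. This and a union bound for the two switching events prove Corollary 2.

**Step 2: Accuracy of rule (5).** Put $\widehat{\mathcal E}_\ell(j)=\widehat R_\ell(j)-P_{-\ell}Z(\cdot,f_0)$. This centring does not change the selection. Apply Bernstein's inequality on each inner fold, conditionally on its training sample, and take a union bound. Simultaneously for all $j$ and $\ell$,
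$$|\widehat{\mathcal E}_\ell(j)-\mathcal E_\ell(j)|\le\epsilon_n\{\mathcal E_\ell(j)+r_n\},\qquad\epsilon_n=O_p\Big(\sqrt{\frac{\log M}{nr_n}}\Big)=o_p\Big(\frac1{\log M}\Big).\tag{17}$$
Also $\max_jG_j-\min_jG_j=O_p(\log M)$. Hence $\mathcal E_\ell(\hat\kappa_\ell)=O_p(r_n)$. By convexity, the same bound holds for the squared error of the averaged fit. Step 1 now gives efficiency.

**Step 3: Unanimity.** Fix $\eta>0$. By Step 2 and (6), there is a constant $B$ such that, for large $n$, all selections lie in
$$\mathcal N=\{j:\mathcal E_1(j)\le Br_n\}$$
with probability at least $1-\eta$. On this event they equal the selections computed within $\mathcal N$, a set that does not depend on the Gumbel variables. By (6) and (17),
$$\max_{j\in\mathcal N}\max_\ell\ \frac{\log M}{r_n}\,|\widehat{\mathcal E}_\ell(j)-\widehat{\mathcal E}_1(j)|=o_p(1).$$
Apply Lemma 1 within $\mathcal N$, conditionally on the data, with $\log w_j=-\widehat{\mathcal E}_1(j)(\log M)/r_n$. It shows that the selections within $\mathcal N$ switch with probability tending to zero. Since $\eta$ is arbitrary, the theorem follows. □
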